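# Minimax Regret of Multi-Armed Bandits When Only the Best Arm Is Predictable

Claude

*Autonomous unpublished manuscript*

## Abstract

Most data-dependent regret bounds for the adversarial multi-armed bandit (MAB) problem need every frequently played arm to be regular. Those that concern only the best arm cover a few specific kinds of regularity. This paper considers an arbitrary class of loss predictors and assumes only that one of them is accurate for the best arm. The other $K-1$ arms are unrestricted. Let $C$ be a known bound on the squared error of that predictor plus its description length. We prove that, in the worst case over classes and for every horizon $T\ge KC$, the minimax regret against an oblivious adversary is

$$\sqrt{KC}+K^{5/7}C^{3/7}+KC^{1/5}$$

up to factors polylogarithmic in $T$. For $C\ge K^3$, the complexity of the best arm therefore replaces the horizon in the classical rate $\sqrt{KT}$. Below this threshold there are two further regimes. The algorithm boosts a weak learner that removes a small fraction of the regret of any given policy.

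**Keywords:** multi-armed bandit, data-dependent regret bound, description length, minimax regret, boosting

## 1. Introduction

In the MAB problem, an adversary fixes loss vectors $\ell^1,\dots,\ell^T\in[0,1]^K$. In round $t$ the player picks an arm $i^t\in[K]$ and sees only $\ell^t_{i^t}$. Its regret is

$$R^T_{i^*}=\mathbf E\left[\sum_{t=1}^T\left(\ell^t_{i^t}-\ell^t_{i^*}\right)\right],\qquad R^T=\max_{i^*\in[K]}R^T_{i^*}.$$

Data-dependent bounds improve on the worst-case rate $\sqrt{KT}$ when the losses have structure. Ito (2021) derived several such bounds from one inequality. For every sequence of vectors $u^t\in[0,1]^K$, his algorithm satisfies

$$R^T=\tilde O\left(\sqrt{K\cdot\mathbf E\left[\sum_t(\ell^t_{i^t}-u^t_{i^t})^2+\sum_t\|u^t-u^{t+1}\|_1\right]}+K\right),\tag{1}$$

where $\tilde O$ hides powers of $\log T$. The quantity in brackets is a two-part description of the losses: the error of a model plus the complexity of that model.

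Inequality (1) has two limitations. It measures complexity only by path length, so even a periodic sequence is expensive. It also charges for every arm that is played, so one noisy competitor can ruin the bound, although the benchmark is a single arm.

Wei and Luo (2018) removed the second limitation in the special cases listed in Table 1. These are cases in which a good predictor is supplied in advance, or is as simple as a mean or the last observation. In general the predictor has to be learned, and the player does not know which arm to learn it from. Each arm may look like pure noise until it has been sampled many times. This paper determines how much regret that difficulty causes.

**Table 1.** Regret bounds based on predictability, omitting logarithmic factors and additive terms of order $K$.

| Source | What is assumed to be predictable | Regret |
|---|---|---|
| Ito (2021) | played arms, by a slowly moving vector | (1) |
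| Zhang (2026a) | all arms, by the previous losses | $\sqrt{K\sum_t\lVert\ell^t-\ell^{t-1}\rVert_\infty^2}$ |
| Wei and Luo (2018) | best arm, by a given hint or by its mean, with squared error $C$ | $\sqrt{KC}$ |
| Wei and Luo (2018) | best arm, with path length $C$ | $K\sqrt C$ |
| **This work** (upper and lower bounds) | best arm, by an unknown member of any class | $\sqrt{KC}+K^{5/7}C^{3/7}+KC^{1/5}$ |

### 1.1. Contributions of this work

**Definition 1 (Two-part complexity)** Let $\mathcal U\subseteq[0,1]^T$ be a finite class of predictors, and let $\mu$ be a probability distribution on it. The complexity of arm $i$ is

$$\mathcal C_i=\min_{u\in\mathcal U}\left\{\sum_{t=1}^T(\ell^t_i-u^t)^2+\log\frac1{\mu(u)}\right\}.$$

Write $\Psi(K,C)=\sqrt{KC}+K^{5/7}C^{3/7}+KC^{1/5}$.

**Theorem 2** *Let $K,T\ge2$ and $C\ge1$. For every $(\mathcal U,\mu)$, every loss table fixed in advance, and every arm $i^*$ with $\mathcal C_{i^*}\le C$, Algorithm 1 satisfies*

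$$R^T_{i^*}=O\left(\Psi(K,C)\log^{16}T\right).$$

**Theorem 3** *For all integers $K\ge2$, $d\ge1$ and $T\ge Kd$, there is a class $\mathcal U$ with $\log|\mathcal U|=O(d\log T)$ for which the following holds. Every algorithm has $R^T=\Omega(\Psi(K,d))$ on some loss table in which the loss sequence of a best arm belongs to $\mathcal U$.*

For $1\le C\le T/K$, the minimax regret in the worst case over classes is thus, up to logarithmic factors,

$$\begin{cases}KC^{1/5}&\text{if }C\le K^{5/4},\\ K^{5/7}C^{3/7}&\text{if }K^{5/4}\le C\le K^3,\\ \sqrt{KC}&\text{if }C\ge K^3.\end{cases}$$

Since the class is arbitrary, Theorem 2 applies to many notions of regularity.

**Corollary 4** *Given $C\ge1$, regret $\tilde O(\Psi(K,C))$ is achievable under any one of the following assumptions on the best arm.*

1. *One of $N$ given forecasters, whose forecasts do not depend on the player's actions, predicts its losses with total squared error at most $C-\log N$.*
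2. *Its losses are binary, and a given lossless compressor encodes them in at most $C$ bits.*
3. *Its losses are binary, and a given rule that predicts each of them from all the earlier ones makes at most $C$ mistakes.*

In the third case the player generally does not observe the inputs of the rule. The rule "repeat the last value" gives a path-length bound. For binary losses, this improves the bound $\tilde O(K\sqrt C)$ of Wei and Luo (2018).

**Remark 5** Both restrictions in Theorem 2 are necessary. An adaptive adversary can force regret $\tilde\Omega(K\sqrt C)$, and no algorithm attains the bound for all $C$ simultaneously. Appendix D proves both facts.

**Remark 6** The constants and the power of $\log T$ are large and have not been optimized. Particular classes can admit smaller regret, as the third row of Table 1 shows. The algorithm needs the values $u^t$ only when round $t$ begins. Its running time is polynomial in $K$, $T$ and $|\mathcal U|$.

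The exponents have a heuristic explanation. Suppose that the target regret is $r$, and that the best arm looks noisy and is tied with the leader for $S$ rounds.

- The player can afford to sample a typical noisy arm at a rate of only about $r^2/(K^2S)$. A short final surge of the best arm then goes unnoticed until it is worth about $(K/r)\sqrt{CS}+K^2S/r^2$.
- In the same $S$ rounds, the player can try to learn the loss sequences of $S/C$ random arms. If the best arm is among them, the player can outperform it by order $S$, by avoiding its bad rounds. The expected profit is $S^2/(KC)$.

Setting both quantities equal to $r$ gives the last two terms of $\Psi$.

The algorithm has to collect such rare, large profits without losing much on the other arms. We first construct a weak learner that reduces the regret of any reference policy by a $1/\mathrm{polylog}(T)$ fraction, at an additive cost of $\tilde O(\Psi)$. We then chain copies of it, giving them geometrically increasing shares of the rounds. Information flows in one direction along the chain, so each copy faces an oblivious environment.

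### 1.2. Related work

Bandit bounds in terms of the variation of the losses were developed by Hazan and Kale (2011), Bubeck et al. (2018) and Nguyen et al. (2025). Path-length bounds appear in Wei and Luo (2018), Bubeck et al. (2019), Ito (2021) and Zhang (2026a). First-order bounds depend only on the best arm, and Zhang (2026c) attains the optimal one. Rakhlin and Sridharan (2013) study learning a predictor from a class, as do Wei et al. (2020) for contextual bandits. In both works the predictor is evaluated on the whole loss vector.

Several ideas used here come from earlier work.

- Bubeck et al. (2019) and Zhang (2026a) offset estimation error by biasing play toward an arm that looks good. Bhaskara et al. (2023) obtain a related effect from comparison queries.
- Zhang (2026b) uses credit earned against an oblivious adversary to bound switching regret.
- Our multiplicative updates are instances of Prod (Cesa-Bianchi et al., 2007) with sleeping experts (Freund et al., 1997). Protecting a baseline by giving it almost all the prior weight is due to Even-Dar et al. (2008) and Sani et al. (2014).
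- The chain of weak learners resembles online gradient boosting (Beygelzimer et al., 2015). Here, however, the learners must share one observation per round.

## 2. Problem Setting

The loss table and $(\mathcal U,\mu)$ are fixed before play, and the player knows $K$, $T$, $C$ and $\mu$. Logarithms are natural, and $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants. For a sequence $x$ and a set $I$ of rounds, write $x(I)=\sum_{t\in I}x^t$.

For the upper bound, set

$$L=\lceil30+4\log T\rceil,\qquad\alpha=10^{-3},\qquad\Gamma=10^{10}.$$

We assume $K\le T$, since Theorem 2 is otherwise trivial. We also assume $C\ge L$, because replacing $C$ by $\max\{C,L\}$ increases $\Psi$ by a factor of at most $\sqrt L$. Fix an arm $i^*$ with $\mathcal C_{i^*}\le C$, and let $u_*$ attain the minimum in Definition 1.

Abbreviate $\Psi=\Psi(K,C)$, and define

$$\omega=\max\{1,C/\Psi\},\qquad\sigma=\max\left\{\omega,\sqrt{KC/\Psi}\right\}.$$

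These quantities satisfy

$$\max\left\{K\omega,\ \sigma,\ \frac{KC}{\sigma^2},\ \frac C\sigma,\ \frac{K\sqrt C}\sigma,\ \sqrt C,\ K\sqrt{\omega\sigma}\right\}\le\Psi.\tag{2}$$

The first six bounds follow from $\Psi\ge\max\{K,\sqrt{KC}\}$. The last follows from the first if $\sigma=\omega$. Otherwise it is equivalent to $K^5C\omega^2\le\Psi^5$, which holds because $\Psi^5\ge K^5C$ and $\Psi^7\ge K^5C^3$.

## 3. The Screening Game

This section studies an auxiliary game in which the player tries to outperform a reference, called action $0$.

The game is played on a set $\mathcal T\subseteq[T]$ of rounds, which the player need not know in advance. An *interval* is a set of consecutive elements of $\mathcal T$. Numbers $g^t_0,\dots,g^t_K\in[-1,1]$ and signals $z^t_u\in[-1,1]$, for $u\in\mathcal U$, are fixed before play.

In round $t$, the player sees the signals and chooses $A^t\in\{0,\dots,K\}$. It observes $g^t_0$ and $g^t_{A^t}$, and gains $a^t_{A^t}$, where $a^t_j=g^t_0-g^t_j$. Let $G$ be the total gain, and write

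$$a^t=a^t_{i^*},\qquad v^t=(g^t_{i^*})^2,\qquad z^t=z^t_{u_*},\qquad\nu=\sum_{t\in\mathcal T}(g^t_0)^2.$$

We call the game *predictable* if, for every interval $I$,

$$\sum_{t\in I}z^ta^t\ \ge\ \alpha\sum_{t\in I}\left(v^t+(z^t)^2\right)-\frac C\alpha.\tag{3}$$

### 3.1. A screening procedure

The procedure $\mathrm{Screen}(\Sigma,q,B,\delta)$ takes a nonempty set $\Sigma\subseteq[K]$, a probing rate $q$, a loss limit $B>0$ and a target $\delta$. These parameters are *valid* if

$$|\Sigma|q\le1/2,\qquad 4/q\le\delta\le e^L/T^2.$$

The procedure can start in any round, and it runs in either *plain* or *tilted* mode. Initially every arm $j\in\Sigma$ is *open* and has wealth $W_j=0$. Each round has four steps, in which sums and products over time begin at the start of the procedure.

1. **Stakes.** In plain mode, set $\kappa^t_j=1$. In tilted mode, set $\kappa^t_j=(1+\bar z^t_j)/2$. Here $\bar z^t_j$ is the average of the signals $z^t_u$ under the weights $\mu(u)\prod_{s<t}(1+\eta z^s_u\hat a^s_j)$, with $\eta=\alpha q/64$.

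2. **Action.** Independently draw $P^t$, which equals each $j\in\Sigma$ with probability $q$, equals $\star$ with probability $1/2$, and equals $0$ otherwise.
   - If $P^t$ is an open arm, choose that arm.
   - If $P^t=\star$, choose each open arm $j$ with probability $\kappa^t_j(W_j+e^{-L})/Z$, where $Z=1+\sum_{k\in\Sigma}(W_k+e^{-L})$.
   - In all remaining cases, choose $0$.

3. **Update.** Set $\hat a^t_j=g^t_0-g^t_j\mathbf 1[P^t=j]/q$ for open arms and $\hat a^t_j=0$ for closed arms. Then set
$$W_j\leftarrow(W_j+e^{-L})\left(1+\kappa^t_j\hat a^t_j/\delta\right).$$
Close arm $j$ permanently if $\sum_{s\le t}\hat a^s_j<-B$.

4. **Stopping.** Arm $j$ *flags* if $W_j\ge1$. If some arm flags, stop and return such an arm.

Validity gives $|\hat a^t_j|\le2/q\le\delta/2$, so all weights remain positive.

The stakes, estimates and wealth of arm $j$ depend on the player's randomness only through the indicators $\mathbf 1[P^t=j]$. In the analysis we let them continue to evolve after the procedure stops. The event "$j$ flags by round $t$" is then defined whatever the other arms do.

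The following two lemmas are proved in Appendices A and B. The first shows that a flag is profitable, whichever arm raises it.

**Lemma 7** *With valid parameters, the expected gain of Screen is at least*

$$\frac\delta3\Pr[\text{some arm flags}]-|\Sigma|(qB+3).$$

We call $|\Sigma|(qB+3)$ the *cost* of the call. The second lemma gives two conditions under which $i^*$ flags.

**Lemma 8** *Suppose that $|a(I')|\le D$ for every interval $I'$. Start Screen in round $t_0$ with valid parameters and with $i^*\in\Sigma$. Let $I$ be an interval that starts no earlier than $t_0$ and ends in round $t_1$, and suppose that $B\ge D+4\sqrt{v([t_0,t_1]\cap\mathcal T)/q}$. Then $i^*$ flags by round $t_1$ with probability at least $3/4$ in each of the following cases.*

*(a) The mode is plain, $a(I)\ge3L\delta$, and $\nu+v(I)/q\le\delta^2$.*

*(b) The mode is tilted, the game is predictable, $I$ starts at $t_0$, and $\nu\le D^2/L$. In addition, $\delta=\alpha V/(8L)$ for some $V\ge\Gamma\max\{D,C/q\}$ with $V\le v(I)\le2V$.*

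### 3.2. A weak learner

Define

$$X=a(\mathcal T)+\frac{v(\mathcal T)}{4\Gamma\Psi}.$$

**Proposition 9** *There are a number $\gamma=\Theta(L^{-5})$, with $\gamma\le1/2$, and a strategy such that $\mathbf E[G]\ge-O(L^4\Psi)$ in every screening game. In every predictable game, the same strategy satisfies*

$$\mathbf E[G]\ge2\gamma\left(X-51L^2\sqrt\nu\right)-O(L^4\Psi).\tag{4}$$

**Proof** *The strategy.* Let $D$ range over the powers of two in $[c_0L^4\Psi,4T]$, where $c_0$ is a sufficiently large absolute constant. Put $\delta_D=D/(24L^2)$. Let $\mathrm{Tilt}(\Sigma,q,V)$ denote tilted Screen with $B=D+4\sqrt{2V/q}$ and $\delta=\alpha V/(8L)$. There are two kinds of plans.

- **Plan $(D)$.** Draw a uniformly random set $\Sigma$ of $\lceil K/\sigma\rceil$ arms. Run $\mathrm{Tilt}(\Sigma,\ C/(\sigma D),\ \Gamma\sigma D)$.

- **Plan $(D,k)$**, for each integer $k\ge0$ with $2^k\omega\le\sigma$. Put $V_k=2^k\Gamma\omega D$, and draw a uniformly random set $\Sigma$ of $\lceil2^{-k}K\rceil$ arms. Run plain Screen on $\Sigma$ with
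$$\delta=\delta_D,\qquad q=6V_k/\delta_D^2,\qquad B=D+4\sqrt{\Gamma\sigma D/q}.$$
If it returns an arm $j$, then with probability $\delta_D/(6D)$ run $\mathrm{Tilt}(\{j\},1/2,V_k)$ from the next round.

There are at most $L^2$ plans. The strategy follows one of them, chosen uniformly at random. It plays $0$ whenever no call is running, and also if there are no plans.

*Costs.* In Plan $(D)$, inequality (2) gives $|\Sigma|qD\le2\Psi$ and $|\Sigma|\sqrt{qV}=|\Sigma|\sqrt{\Gamma C}=O(\Psi)$. The cost is therefore $O(\Psi)$.

In the first call of Plan $(D,k)$, we have $q=O(L^42^k\omega/D)$. Using $|\Sigma|\le2^{-k}K+1$ and $2^k\omega\le\sigma$, we obtain

$$|\Sigma|qD=O\left(L^4(K\omega+\sigma)\right),\qquad|\Sigma|\sqrt{q\sigma D}=O\left(L^2(K\sqrt{\omega\sigma}+\sigma)\right).$$

By (2), this call costs $O(L^4\Psi)$. The second call costs $D/2+4\sqrt{V_k}+3$. This is at most $D$ for large $c_0$, because $V_k\le\Gamma\Psi D$.

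*Validity.* The bounds on $|\Sigma|qD$ give $|\Sigma|q\le1/2$ for large $c_0$. The condition $\delta\ge4/q$ follows from $qV\ge\Gamma C/2$ in tilted calls, and from $V_k\ge\delta_D$ in plain calls. Every target is at most $\Gamma\sigma D\le16\Gamma T^2\le e^L/T^2$.

Let $F_1$ and $F_2$ be the events that the first and the second call return an arm. By Lemma 7, the two kinds of plans satisfy, respectively,

$$\mathbf E[G]\ge\frac{\alpha\Gamma\sigma D}{24L}\Pr[F_1]-O(\Psi),\tag{5}$$

$$\mathbf E[G]\ge\frac{\delta_D}6\Pr[F_1]+\frac{\alpha V_k}{24L}\Pr[F_2]-O(L^4\Psi).\tag{6}$$

In (6), half of the gain from the first call pays the expected cost of the second. This proves the first claim.

*Choosing the scale.* Now suppose that the game is predictable. By the first claim, we may assume $X>0$. Put

$$Y=\max_I|a(I)|,\qquad Y'=\frac{v(\mathcal T)}{4\Gamma\Psi},$$

and let $D$ be the smallest integer power of two that is at least $\max\{Y,2Y'\}$. Then $X\le3D/2$ and $D\le4T$.

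If $D<c_0L^4\Psi$, then (4) follows from the first claim. It also follows if $\nu>\delta_D^2/2$, since then $X<51L^2\sqrt\nu$. We therefore assume $D\ge c_0L^4\Psi$ and $\nu\le\delta_D^2/2$, which implies $\nu\le D^2/L$.

It suffices to find one plan for which the positive terms of (5) or (6) are $\Omega(D/L^3)$, because that plan is chosen with probability at least $L^{-2}$.

*Case 1: $v(\mathcal T)\ge\Gamma\sigma D$.* Use Plan $(D)$, and put $V=\Gamma\sigma D$. Since $v^t\le1$, some initial interval $I$ satisfies $V\le v(I)\le2V$. Arm $i^*$ belongs to $\Sigma$ with probability at least $1/\sigma$. Lemma 8(b) then gives $\Pr[F_1]\ge3/(4\sigma)$, so the positive term of (5) is $\Omega(D/L)$.

*Case 2: $v(\mathcal T)<\Gamma\sigma D$.* Since $\sigma\le\Psi$, we have $4Y'<D$. Minimality of $D$ gives $Y>D/2>2Y'$, and hence $a(\mathcal T)=X-Y'>-Y/2$.

Some interval has $a$-sum at least $Y/4>D/8$. This is immediate if some interval has sum $Y$. Otherwise some interval has sum $-Y$, and the two intervals on either side of it have total sum greater than $Y/2$.

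Partition $\mathcal T$ into blocks according to the nonincreasing quantity $v_{>t}=\sum_{s\in\mathcal T,\,s>t}v^s$. Block $0$ contains the rounds with $v_{>t}<2V_0$. For $k\ge1$, block $k$ contains those with $V_k\le v_{>t}<2V_k$. Every nonempty block has $2^k\omega\le\sigma$, and there are at most $L$ such blocks. Hence some block $k$ contains an interval $I$ with

$$a(I)\ge\frac D{8L}=3L\delta_D,\qquad v(I)\le2V_k+1\le3V_k.$$

Use Plan $(D,k)$. Its first call satisfies $\nu+v(I)/q\le\delta_D^2$. By Lemma 8(a), conditionally on $i^*\in\Sigma$, arm $i^*$ flags by the end of $I$ with probability at least $3/4$.

If $\Pr[F_1]\ge1/4$, the first term of (6) is $\Omega(D/L^2)$, as required. Suppose instead that $\Pr[F_1]<1/4$. Then $k\ge1$, because $k=0$ gives $\Sigma=[K]$. We claim that

$$\Pr[\text{an arm of }\Sigma\setminus\{i^*\}\text{ ever flags}\mid i^*\in\Sigma]\le\Pr[F_1].\tag{7}$$

For a fixed set $\Sigma'$, the probability that one of its arms flags is the same for every $\Sigma\supseteq\Sigma'$. This probability is also monotone in $\Sigma'$. From the random set $\Sigma$, delete $i^*$ if it is present, and delete a uniformly random element otherwise. By symmetry, the resulting subset has the conditional law of $\Sigma\setminus\{i^*\}$ given $i^*\in\Sigma$. This proves (7).

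The first call therefore returns $i^*$ by the end of $I$ with probability at least $2^{-k}(3/4-1/4)$. On this event, the remaining rounds have $v$-sum at least $V_k\ge\Gamma\max\{D,2C\}$. Lemma 8(b) applies to the second call, conditionally on its starting round, and gives

$$\Pr[F_2]\ge2^{-k-1}\cdot\frac{\delta_D}{6D}\cdot\frac34.$$

Since $V_k\ge2^kD$, the second term of (6) is $\Omega(D/L^3)$. ∎

## 4. MAB Algorithm Based on Boosting

### 4.1. Algorithm description

The algorithm consists of $M=\lceil2L/\gamma\rceil+1$ *stages*. Set

$$\lambda_0=\frac1{32\Gamma\Psi+2\sqrt M},\qquad\theta=\frac{\lambda_0}M,\qquad\lambda_m=\lambda_0-m\theta.$$

In each round, stage $m$ receives a reference arm $J^t$ and a forecast $h^t\in[0,1]$. It outputs its own arm $\tilde J^t$ and its own forecast $b^t$. We describe one stage, writing $\lambda=\lambda_m$ and $\phi(x)=x+\lambda x^2$.

**Forecast.** The stage keeps weights on the following experts.

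- One expert is always awake, has initial weight $1/2$, and advises $h^t$.
- For each $u\in\mathcal U$ and each interval $I$ of $[T]$, one expert is awake during $I$, has initial weight $\mu(u)/(2T^2)$, and advises $u^t$.

The forecast $b^t$ is the weighted average of the advice of the awake experts.

**Arm.** The stage runs the strategy of Proposition 9 with signals $z^t_u=b^t-u^t$, and obtains $A^t$. It then tosses an independent fair coin $\xi^t\in\{0,1\}$. It outputs $\tilde J^t=A^t$ if $\xi^t=1$ and $A^t\ne0$, and outputs $\tilde J^t=J^t$ otherwise.

**Update.** Define

$$g^t_0=\tfrac12(1-\xi^t)\,\phi(\ell^t_{J^t}-b^t),\qquad g^t_j=\tfrac12\xi^t\,\phi(\ell^t_j-b^t)\quad(j\in[K]).\tag{8}$$

These numbers lie in $[-1,1]$. Both $g^t_0$ and $g^t_{A^t}$ can be computed from the loss of $\tilde J^t$, and the stage passes them to the screening strategy. It also multiplies the weight of each awake expert with advice $f$ by $1+(f-b^t)g^t_0/256$.

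**Algorithm 1** Boosted screening

**Require:** $K$, $T$, $C$ and $(\mathcal U,\mu)$.

1. Initialize $M$ stages with independent randomness. Let $\rho$ be the distribution on $[M]$ with $\rho_m\propto(1-\gamma/2)^{-m}$.
2. For $t=1,\dots,T$:
   - Set $(J^t_0,b^t_0)=(1,0)$.
   - For $m=1,\dots,M$, give $(J^t_{m-1},b^t_{m-1})$ to stage $m$, and call its output $(J^t_m,b^t_m)$.
   - Draw $m^t\sim\rho$ independently, and play $i^t=J^t_{m^t}$.
   - Update stage $m^t$. Every other stage discards this round and keeps its previous state.

### 4.2. Regret analysis

Fix a stage $m$. Condition on the sequence $(m^t)$ and on all the randomness of the earlier stages. The set $\mathcal T=\{t:m^t=m\}$ and the inputs $(J^t,h^t)$ are then fixed, while the randomness of stage $m$ keeps its original law. Lemma 10 and Proposition 11 refer to this conditional setting, and their sums run over $\mathcal T$.

The forecasts $b^t$ depend on the stage's randomness only through its earlier coins. If we also condition on all the coins $\xi^t$, then (8) and the signals form a screening game that is fixed in advance.

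**Lemma 10** *This game is predictable with probability at least $1-T^{-2}$ over the coins. Moreover,*

$$(1-2\lambda^2)\,\mathbf E\left[\sum_t(\ell^t_{J^t}-b^t)^2\right]\le\sum_t(\ell^t_{J^t}-h^t)^2+O(1).\tag{9}$$

The proof is in Appendix C. A noisy reference is hard to improve on, so we track regret together with a small penalty for forecast error:

$$\Phi_\lambda(J,h)=\sum_{t\in\mathcal T}\left(\ell^t_{J^t}-\ell^t_{i^*}+\lambda(\ell^t_{J^t}-h^t)^2\right).$$

**Proposition 11** *Stage $m$ satisfies*

$$\mathbf E\left[\Phi_{\lambda_m}(\tilde J,b)\right]\le(1-\gamma)\,\Phi_{\lambda_{m-1}}(J,h)+O(L^4\Psi).$$

**Proof** Put $\tilde\ell^t_j=\ell^t_j+\lambda(\ell^t_j-b^t)^2=b^t+\phi(\ell^t_j-b^t)$. For $j\in[K]$, the average of $a^t_j$ over $\xi^t$ is $(\tilde\ell^t_{J^t}-\tilde\ell^t_j)/4$. The choice $A^t$ does not depend on $\xi^t$, and a nonzero choice is followed with probability $1/2$. Therefore

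$$\mathbf E[\Phi_\lambda(\tilde J,b)]=\mathbf E[\Phi_\lambda(J,b)]-2\,\mathbf E[G].\tag{10}$$

Let $S=\mathbf E[\sum_t(\ell^t_{i^*}-b^t)^2]$ and $H=\mathbf E[\sum_t(\ell^t_{J^t}-b^t)^2]$. On $[-1,1]$ we have $|x|/2\le|\phi(x)|\le3|x|/2$. It follows that $\mathbf E[v(\mathcal T)]\ge S/32$ and $\mathbf E[\nu]\le H$. Since $\lambda\le1/(32\Gamma\Psi)$,

$$\mathbf E[X]\ge\frac{\mathbf E[\Phi_\lambda(J,b)]-\lambda S}4+\frac S{128\Gamma\Psi}\ge\frac{\mathbf E[\Phi_\lambda(J,b)]}4.$$

Apply Proposition 9 conditionally on the coins. The event that the game is not predictable contributes an error of only $O(1)$, because $X\le3T$. Equation (10) and Jensen's inequality give

$$\mathbf E[\Phi_\lambda(\tilde J,b)]\le(1-\gamma)\,\mathbf E[\Phi_\lambda(J,b)]+204\gamma L^2\sqrt H+O(L^4\Psi).$$

The middle term is at most $\theta H/4+O(\gamma^2L^4/\theta)$. As $\gamma^2L^4M=O(1)$, we have $\gamma^2L^4/\theta=O(1/\lambda_0)=O(L^3\Psi)$.

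It remains to bound the terms in $H$. From $4\lambda_0^2M\le1$ we get $2\lambda^2(\lambda+\theta)\le\theta/2$. The total coefficient of $H$ is thus

$$(1-\gamma)\lambda+\frac\theta4\le(1-\gamma)\left(\lambda+\frac\theta2\right)\le(1-\gamma)(\lambda+\theta)(1-2\lambda^2).$$

Applying (9) and using $\lambda+\theta=\lambda_{m-1}$ completes the proof. ∎

**Proof of Theorem 2** For $m=0,\dots,M$, define the unconditional expectation

$$x_m=\mathbf E\left[\sum_{t=1}^T\left(\ell^t_{J^t_m}-\ell^t_{i^*}+\lambda_m(\ell^t_{J^t_m}-b^t_m)^2\right)\right].$$

The draw $m^t$ is independent of all the outputs of round $t$. Restricting the sums in $x_m$ and $x_{m-1}$ to the rounds with $m^t=m$ therefore multiplies each expectation by $\rho_m$. By Proposition 11, there is a number $E\ge1$ with $E=O(L^4\Psi)$ such that

$$\rho_mx_m\le(1-\gamma)\rho_mx_{m-1}+E=\frac{1-\gamma}{1-\gamma/2}\,\rho_{m-1}x_{m-1}+E,$$

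where we set $\rho_0=(1-\gamma/2)\rho_1$.

The fraction is at most $1-\gamma/2$, and the choice of $M$ gives $\rho_0x_0\le2Te^{-L}\le1$. Induction yields $\rho_mx_m\le2E/\gamma$ for every $m$. The penalties are nonnegative, so

$$R^T_{i^*}\le\sum_{m=1}^M\rho_mx_m\le\frac{2ME}\gamma=O(L^{15}\Psi).$$

Including the factor $\sqrt L$ from Section 2 proves the theorem. ∎

**Proof of Corollary 4** Take $\mu$ uniform. In the first case, the class consists of the $N$ forecast sequences. In the second, it consists of the at most $2^{C+1}$ sequences that have short encodings. In the third, a binary sequence is determined by the set of rounds in which the rule errs, so the class has at most $(T+1)^C$ members. ∎

## 5. Lower Bound

The construction makes it expensive to monitor noisy arms, and then gives one of them a short surge at a random time. We use a standard testing bound. For $\zeta\in(0,1/2]$, put $n(\zeta)=\lfloor1/(800\zeta^2)\rfloor$.

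**Lemma 12** *Fix an arm and a period. Suppose that the first $n(\zeta)$ pulls of this arm in the period return independent Bernoulli variables, with mean $1/2$ in one environment and mean $1/2\pm\zeta$ in another. Suppose that the environments otherwise agree until a further pull of the arm or the end of the period. Then their probabilities of more than $n(\zeta)$ such pulls differ by at most $1/20$.*

**Proof** The event is determined by the first $n(\zeta)$ outcomes and by independent randomness common to both environments. The relative entropy of each biased outcome with respect to a fair one is at most $4\zeta^2$. Pinsker's inequality bounds the difference by $\sqrt{2n(\zeta)\zeta^2}\le1/20$. ∎

**Proof of Theorem 3** *The class.* Take a field of characteristic two whose size lies in $[T,2T)$. Evaluate each polynomial of degree less than $d$ at $T$ fixed distinct points, and keep one bit of each value. Call the resulting sequences *codewords*. The coordinates of a uniformly random polynomial's codeword are $d$-wise independent fair bits (Joffe, 1974). In particular, any $d$ adaptively chosen distinct coordinates look like independent fair bits.

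A member of $\mathcal U$ consists of three parts, truncated to total length $T$:

1. a possibly empty prefix of a codeword or of the constant sequence $1/2$;
2. $d$ arbitrary bits;
3. zeros.

Thus $\log|\mathcal U|=O(d\log T)$.

Every table below has a designated arm whose sequence lies in $\mathcal U$, and a *live phase* of at most $T/2$ rounds. After the live phase, the designated arm has loss $0$ and all other arms have loss $1$. The designated arm is then a best arm, and the later rounds can only increase the regret against it.

Fix an algorithm, and let $r_0$ be its largest regret on such tables.

*Basic bounds.* An empty live phase with a uniformly random designated arm gives $r_0\ge(K-1)/2$. Theorem 5.1 of Auer et al. (2002) shows that $d$ rounds of binary losses can force regret $\min\{\sqrt{Kd},d\}/20$. We use those rounds as the live phase and designate their best arm. Together, the two bounds show that

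$$r=\left\lceil\max\{r_0,K,\sqrt{Kd}\}\right\rceil$$

satisfies $r=O(r_0)$.

*Parameters.* Put $K'=K-1$ and

$$\tau=\max\{16r,d\},\quad\varepsilon=\frac{8r}\tau,\quad\Delta=\frac{K'}{32000\,r},\quad k=\left\lceil\frac{20\varepsilon^2}{\Delta^2}\right\rceil,\quad T_0=k\tau.$$

Since $r\ge K$ and $r^2\ge Kd$, we have $\Delta\le\varepsilon\le1/2$ and $n(\varepsilon)\le\tau/2$. In particular, $T_0=O(r^4/(K^2\tau))$. We will prove that

$$T_0^2>r\,d\,K'.\tag{11}$$

This implies $r^7=\Omega(K^5d\tau^2)$. Using $\tau\ge r$ gives $r=\Omega(Kd^{1/5})$, and using $\tau\ge d$ gives $r=\Omega(K^{5/7}d^{3/7})$. The theorem then follows.

Suppose that (11) fails. As $T_0\ge16r$, we get $T_0\le dK'/16\le T/2$. Divide the first $T_0$ rounds into $k$ windows of length $\tau$. Let $N_j$ count the pulls of arm $j$ in these rounds, and let $N_{j,w}$ count those in window $w$. The symbol $\operatorname{avg}$ denotes the uniform average over $j\in[K']$ and $w\in[k]$.

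*The null environment.* The live phase has length $T_0$. Arm $K$ is designated and has constant loss $1/2$. Each other arm is independently *tied* or *bad*, with equal probability. Its losses are independent Bernoulli variables, with mean $1/2$ if it is tied and $1/2+\Delta$ if it is bad.

Let $\mathbf P_j$ and $\mathbf P'_j$ be the laws conditioned on arm $j$ being tied and bad, respectively. The regret guarantee gives $\sum_j\mathbf E'_j[N_j]\le2r/\Delta$. By Markov's inequality,

$$\operatorname{avg}\mathbf P'_j[N_j>n(\Delta)]\le\frac{1600\,r\Delta}{K'}=\frac1{20}.$$

Lemma 12 gives $\operatorname{avg}\mathbf P_j[N_j>n(\Delta)]\le1/10$. When $N_j\le n(\Delta)$, at most $\varepsilon^2/\Delta^2\le k/20$ windows have $N_{j,w}>n(\varepsilon)$. Therefore

$$\operatorname{avg}\mathbf P_j[N_{j,w}>n(\varepsilon)]\le\frac3{20}.\tag{12}$$

At most $T_0/d$ arms are pulled more than $d$ times, and conditioning on being tied at most doubles a probability. Hence

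$$\operatorname{avg}\mathbf P_j[N_j>d]\le\frac{2T_0}{dK'}\le\frac18.\tag{13}$$

*The alternatives.* In environment $\mathbf Q_{j,w}$, arm $j$ is designated and the live phase ends with window $w$. Before that window, arm $j$ follows a random codeword. During the window, its losses are independent Bernoulli variables with mean $1/2-\varepsilon$. The other arms behave as in the null environment throughout the live phase. The sequence of arm $j$ belongs to $\mathcal U$, because either $\tau=d$ or $\varepsilon=1/2$.

The probability of pulling arm $j$ more than $d$ times before the window is the same under $\mathbf Q_{j,w}$ as under $\mathbf P_j$. Outside this event, replacing the codeword by independent fair bits does not change the law of the observations. Lemma 12, (12) and (13) now give

$$\operatorname{avg}\mathbf Q_{j,w}[N_{j,w}>n(\varepsilon)]\le\frac3{20}+\frac1{20}+\frac18<\frac12.$$

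In the window, each pull of an arm other than $j$ has expected regret at least $\varepsilon$. Since $n(\varepsilon)\le\tau/2$, the average regret in the window exceeds $\varepsilon\tau/4=2r$.

Before the window, arm $j$ has expected loss $1/2$ per round. Each of the player's pulls has conditional expected loss at least $1/2$, except for pulls of arm $j$ after the first $d$. By (13), the average regret before the window is at least

$$-\frac{T_0}2\cdot\frac{2T_0}{dK'}\ge-r.$$

The total average regret exceeds $r\ge r_0$. This contradiction proves (11). ∎

## 6. Conclusion

Predictability of the best arm alone reduces the dependence of bandit regret on the horizon to logarithmic factors, for every finite class of predictors. The optimal worst-case rate is $\sqrt{KC}+K^{5/7}C^{3/7}+KC^{1/5}$, up to those factors. Three questions remain open: the correct logarithmic dependence, a description of the classes for which the last two terms are necessary, and whether logarithmic regret in stochastic environments can be obtained at the same time.

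## References

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

A. Beygelzimer, E. Hazan, S. Kale, and H. Luo. Online gradient boosting. In *Advances in Neural Information Processing Systems*, 2015.

A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala. Online learning and bandits with queried hints. In *Innovations in Theoretical Computer Science*, 2023.

S. Bubeck, M. Cohen, and Y. Li. Sparsity, variance and curvature in multi-armed bandits. In *Algorithmic Learning Theory*, 2018.

S. Bubeck, Y. Li, H. Luo, and C.-Y. Wei. Improved path-length regret bounds for bandits. In *Conference on Learning Theory*, 2019.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 72:21–37, 2008.

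Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. In *Symposium on Theory of Computing*, 1997.

E. Hazan and S. Kale. Better algorithms for benign bandits. *Journal of Machine Learning Research*, 12, 2011.

S. Ito. Parameter-free multi-armed bandit algorithms with hybrid data-dependent regret bounds. In *Conference on Learning Theory*, 2021.

A. Joffe. On a set of almost de
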